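# A Short Convergence Proof for the Riemannian Convex Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergmann, Herzog and Jasa introduced a bundle method for geodesically convex functions on manifolds of bounded sectional curvature. Their main theorem states that, if an interior minimizer exists, the serious iterates converge to a minimizer unless they accumulate at the boundary of the domain. We give a short proof of this theorem for the same algorithm under the same assumptions. One Lyapunov inequality handles the serious steps, and one algebraic identity handles the null steps. Curvature enters only through classical comparison theory for the distance function. The proof also covers trial points that approach the boundary of the domain, where subgradients can be unbounded.

## 1 Introduction

Medians of manifold-valued data and total variation models for manifold-valued signals lead to objectives that are not differentiable, but are often convex along geodesics. The underlying task is

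$$
\text{Minimize } f(p),\qquad p\in\mathcal M, \tag{1.1}
$$

for a geodesically convex function $f$, possibly taking the value $+\infty$, on a Riemannian manifold $\mathcal M$.

In Euclidean space, bundle methods are a standard tool for such problems; see [8, Chapter XV] and [7, Chapter 6.7]. A particularly economical analysis is due to Correa and Lemaréchal [4]. It treats serious steps through a distance estimate for approximate subgradient iterations. It treats null steps through the monotonicity of the subproblem values and a bound on the subgradients.

On manifolds, Ferreira and Oliveira [6] used distance estimates of this kind for the subgradient method. Hoseini Monjezi, Nobakhtian and Pouryayevali [9] proposed a proximal bundle algorithm for locally Lipschitz functions. The Riemannian convex bundle method (RCBM) was introduced by Bergmann, Herzog and Jasa [2], whose convergence proof follows [7]. More recently, Díaz, Grimmer and McPherson [5] obtained complexity bounds for a different bundle method, assuming a Hadamard manifold and a Lipschitz objective with bounded sublevel sets. We know of no other proof of the convergence theorem of [2].

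### Contributions

This paper gives a simpler proof of [2, Theorem 5.8]. The original argument first shows that accumulation points are optimal, and then that the whole sequence converges. We reverse this order. A Lyapunov inequality gives convergence at once. The same inequality shows that a non-optimal interior limit leaves room for only finitely many serious steps. It then remains to analyze an infinite string of null steps, which is a question about vectors in one tangent space.

The new order also avoids a difficulty. In [2, Lemma 5.3], the predicted decreases are said to vanish because their products with the step sizes are summable. That inference needs control of the step sizes, which is easy once convergence is known.

A second difficulty concerns [2, Lemma 5.5], which bounds the subgradients at the trial points by the local boundedness of $\partial f$. This property holds in the interior of $\operatorname{dom} f$ but can fail at its boundary, as $-\sqrt{1-\|x\|^2}$ on the closed unit ball shows. The hypothesis of the theorem keeps only the serious iterates away from the boundary. For the same reason, the argument of [4] does not suffice here. Our proof assumes no bound on the subgradients.

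Compared with [2], the proof

- derives both geometric estimates from one Hessian bound, so that no separate triangle comparison theorem is needed (Lemma 3.2);
- replaces the series estimates and subsequence arguments of [2, Lemmas 5.3, 5.4 and 5.7] by one monotone quantity (Lemma 5.1);
- replaces the auxiliary optimization problems and the quadratic recursion of [2, Lemma 5.5] by the identity (5.3).

Several ingredients are known. The transport estimate (3.2) comes from Alimisis, Orvieto, Bécigneul and Lucchi [1, Appendix C], and Lemma 3.3 is the main step of [2, Theorem 3.2]. Inequality (3.3) is a variant of one by Zhang and Sra [13]. All three are proved below. Lemma 5.1 and the first two steps of Lemma 5.2 adapt the Euclidean arguments of [4, 8]. The third step of Lemma 5.2, which rules out unbounded subgradients, appears to be new. Its use of strict monotonicity and affine dimension has precedents in Wolfe's nearest point algorithm [12] and the limited memory Kelley method [14].

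### Organization

Section 2 fixes the notation. Section 3 states the assumptions and proves the geometric estimates. Section 4 recalls the algorithm, Section 5 proves its convergence, and Section 6 contains closing comments. Appendix A states the textbook results behind the Hessian bound.

## 2 Preliminaries

Let $\mathcal M$ be a Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, distance $\operatorname{dist}$ and exponential map $\exp$; see [3, 10] for background.

A set $D\subseteq\mathcal M$ is *strongly convex* if any $p,q\in D$ are joined by exactly one minimal geodesic $\gamma\colon[0,1]\to\mathcal M$, and this geodesic lies in $D$. We then write $\log_p q=\dot\gamma(0)$. Parallel transport along $\gamma$ gives an isometry $P_{p\leftarrow q}\colon T_q\mathcal M\to T_p\mathcal M$ with

$$
P_{p\leftarrow q}\log_q p=-\log_p q. \tag{2.1}
$$

Suppose that $f\colon\mathcal M\to\mathbb R\cup\{+\infty\}$ has a strongly convex domain $D=\operatorname{dom}f=\{f<+\infty\}$. It is *geodesically convex* if it is convex along the minimal geodesics in $D$. For $p\in D$ and $\varepsilon\ge0$, its *$\varepsilon$-subdifferential* is

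$$
\partial_\varepsilon f(p)=\{X\in T_p\mathcal M : f(z)\ge f(p)+\langle X,\log_p z\rangle-\varepsilon\ \text{ for all } z\in D\}.
$$

The elements of $\partial f(p)=\partial_0f(p)$ are the *subgradients* at $p$.

## 3 Approximation of the ε-Subdifferential

We work throughout in the setting of [2, Assumption 3.1].

**Assumption 3.1.**

1. The manifold $\mathcal M$ is complete and has finite dimension $n$.
2. The function $f\colon\mathcal M\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous.
3. The set $D=\operatorname{dom}f$ is strongly convex, $\operatorname{int}D\neq\emptyset$, and $f$ is geodesically convex.
4. All sectional curvatures at points of $D$ lie in an interval $[\omega,\Omega]$.
5. The diameter $\delta$ of $D$ is finite if $\omega<0$, and $\delta<\pi/\sqrt\Omega$ if $\Omega>0$.

Define

$$
\zeta_1(s)=\begin{cases}\sqrt{-\omega}\,s\coth(\sqrt{-\omega}\,s)&\text{if }\omega<0,\\ 1&\text{otherwise,}\end{cases}
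\qquad
\zeta_2(s)=\begin{cases}\sqrt{\Omega}\,s\cot(\sqrt{\Omega}\,s)&\text{if }\Omega>0,\\ 1&\text{otherwise,}\end{cases}
$$

and let $\varrho=\max\{\zeta_1(\delta)-1,\ 1-\zeta_2(\delta)\}$, as in [2]. In the flat case, $\varrho=0$ even if $\delta=\infty$.

Classical comparison theory gives two facts; see Appendix A. First, $\log_p(\operatorname{int}D)$ is open in $T_p\mathcal M$ for each $p\in D$. Second, for each $z\in D$ the function $h_z=\frac12\operatorname{dist}^2(\cdot,z)$ is smooth near $D$, with

$$
\operatorname{grad}h_z(x)=-\log_xz,\qquad \|\operatorname{Hess}h_z(x)-\operatorname{id}\|\le\varrho\qquad\text{for all }x\in D. \tag{3.1}
$$

Integrating this bound once and twice yields the two estimates we need.

**Lemma 3.2.** *For all $p,q,z\in D$,*

$$
\|\log_pz-P_{p\leftarrow q}\log_qz-\log_pq\|\le\varrho\operatorname{dist}(p,q), \tag{3.2}
$$

$$
\operatorname{dist}^2(q,z)\le\operatorname{dist}^2(p,z)-2\langle\log_pz,\log_pq\rangle+(1+\varrho)\operatorname{dist}^2(p,q). \tag{3.3}
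$$

*Proof.* Let $\gamma\colon[0,1]\to D$ be the minimal geodesic from $p$ to $q$, and put $V(t)=P_{p\leftarrow\gamma(t)}\operatorname{grad}h_z(\gamma(t))$. Then

$$
\dot V(t)-\log_pq=P_{p\leftarrow\gamma(t)}(\operatorname{Hess}h_z-\operatorname{id})\dot\gamma(t)
$$

has norm at most $\varrho\operatorname{dist}(p,q)$. Integration over $[0,1]$ gives (3.2). Since $(h_z\circ\gamma)''\le(1+\varrho)\operatorname{dist}^2(p,q)$, Taylor's formula gives (3.3). ∎

For $p,q\in D$ and $X\in\partial f(q)$, the *cut* of $(q,X)$ at $p$ is the pair $(Y,c)$ given by

$$
Y=P_{p\leftarrow q}X,\qquad c=f(p)-f(q)-\langle X,\log_qp\rangle+\varrho\,\|X\|\operatorname{dist}(p,q).
$$

**Lemma 3.3.** *Every cut $(Y,c)$ at $p$ satisfies $c\ge0$ and $Y\in\partial_cf(p)$.*

*Proof.* For $z\in D$, the subgradient inequality, (3.2) and (2.1) give

$$
\begin{aligned}
f(z)&\ge f(q)+\langle Y,P_{p\leftarrow q}\log_qz\rangle\\
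&\ge f(q)+\langle Y,\log_pz-\log_pq\rangle-\varrho\,\|X\|\operatorname{dist}(p,q)\\
&=f(p)+\langle Y,\log_pz\rangle-c.
\end{aligned}
$$

Taking $z=p$ shows that $c\ge0$. ∎

## 4 Presentation of the Method

The following is [2, Algorithm 1], written in terms of cuts. The stopping test is disabled, as it is in the convergence analysis of [2].

**Algorithm 1 (RCBM).** Choose $p_0\in\operatorname{int}D$ and $m,\beta\in(0,1)$. Set $q_0=p_0$ and $J_0=\{0\}$, and take $X_0\in\partial f(q_0)$. For $k=0,1,\dots$, perform the steps below, where $(Y_j^k,c_j^k)$ denotes the cut of $(q_j,X_j)$ at $p_k$.

1. *Subproblem.* Among all weights $\lambda_j\ge0$ with $\sum_{j\in J_k}\lambda_j=1$, let $\lambda^k$ minimize
$$
\frac12\Big\|\sum_{j\in J_k}\lambda_jY_j^k\Big\|^2+\sum_{j\in J_k}\lambda_jc_j^k .
$$
Set $g_k=\sum_j\lambda_j^kY_j^k$, $\ \alpha_k=\sum_j\lambda_j^kc_j^k$ and $\xi_k=-\|g_k\|^2-\alpha_k$.

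2. *Trial point.* Let $t_k$ be the largest number in $\{1,\beta,\beta^2,\dots\}$ for which $q_{k+1}=\exp_{p_k}(-t_kg_k)$ lies in $\operatorname{int}D$ and $\operatorname{dist}(p_k,q_{k+1})=t_k\|g_k\|$. Take $X_{k+1}\in\partial f(q_{k+1})$.

3. *Serious step.* If $f(q_{k+1})\le f(p_k)+m\,t_k\xi_k$, set $p_{k+1}=q_{k+1}$ and $\bar t_k=t_k$.

4. *Null step.* Otherwise, set $p_{k+1}=p_k$ and $\bar t_k=0$. As long as
$$
\langle Y_{k+1}^k,g_k\rangle+\frac{c_{k+1}^k}{t_k}+m\,\xi_k<0 \tag{4.1}
$$
fails, multiply $t_k$ by $\beta$ and recompute $q_{k+1}=\exp_{p_k}(-t_kg_k)$, the subgradient $X_{k+1}\in\partial f(q_{k+1})$ and their cut.

5. *Bundle update.* Set $J_{k+1}=\{j\in J_k:\lambda_j^k>0\}\cup\{k+1\}$.

In the notation of [2], $c_j^k=e_j^{(k)}+r_j^{(k)}$ and $\alpha_k=\varepsilon^{(k)}+\sigma^{(k)}$. The recomputation in step 4 is described in [2, Section 4, item (ii)]. The choices of subgradients and of minimizers $\lambda^k$ are arbitrary.

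By step 2 and strong convexity, every trial point lies in $D$ and satisfies $\log_{p_k}q_{k+1}=-t_kg_k$. Averaging Lemma 3.3 with the weights $\lambda^k$ gives

$$
\alpha_k\ge0,\qquad g_k\in\partial_{\alpha_k}f(p_k). \tag{4.2}
$$

In particular, $\xi_k\le0$ and $f(p_k)$ is non-increasing.

**Remark 4.1.** Like [2, Theorem 5.8], our result concerns sequences generated by the algorithm, that is, runs in which every iteration is completed. Termination of the loop in step 4 is not proved in [2], and it can fail.

For example, let $f=\operatorname{dist}(\cdot,o)$ on the closed ball of radius $2$ about a point $o$ of the hyperbolic plane, so that $\varrho>3$. Use subgradients of norm one and start at distance $1/4$ from $o$. The first step is null, and the left-hand side of (4.1) is at least $-1+\varrho-m>0$ for every step size.

## 5 Convergence of the Method

Fix a sequence $(p_k)$ generated by Algorithm 1. For $z\in D$, define

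$$
E_k(z)=\operatorname{dist}^2(p_k,z)+\kappa f(p_k),\qquad\text{where }\kappa=\frac{2+\varrho}{m}.
$$

The first lemma contains the only estimate we need for serious steps.

**Lemma 5.1.** *For all $z\in D$ and $k\ge0$,*

$$
E_{k+1}(z)\le E_k(z)-2\,\bar t_k\big(f(p_k)-f(z)\big). \tag{5.1}
$$

*Proof.* For a null step, both sides are equal. For a serious step, (3.3), (4.2) and $t_k\le1$ give

$$
\begin{aligned}
\operatorname{dist}^2(p_{k+1},z)-\operatorname{dist}^2(p_k,z)
&\le2t_k\langle g_k,\log_{p_k}z\rangle+(1+\varrho)t_k^2\|g_k\|^2\\
&\le2t_k\big(f(z)-f(p_k)\big)+(2+\varrho)\,t_k\big(\alpha_k+\|g_k\|^2\big).
\end{aligned}
$$

By the test in step 3, the last term is at most $\kappa\,(f(p_k)-f(p_{k+1}))$. ∎

We turn to runs that end in an infinite string of null steps.

**Lemma 5.2.** *If every step $k\ge k_*$ is a null step, then $p=p_{k_*}$ minimizes $f$.*

*Proof.* Consider only iterations $k,l\ge k_*$. All cuts are then taken at $p$, so we write them as $(Y_j,c_j)$. Define the optimal value of the subproblem and the *slack* of any cut $j\ge0$ by

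$$
w_k=\tfrac12\|g_k\|^2+\alpha_k,\qquad s_j^k=\langle Y_j,g_k\rangle+c_j+\xi_k.
$$

It suffices to show that $w_k\to0$. Indeed, this gives $g_k\to0$ and $\alpha_k\to0$, and then (4.2) yields $f(z)\ge f(p)$ for all $z\in D$.

*Step 1: the values $w_k$ are non-increasing.* The partial derivatives of the subproblem's objective at $\lambda^k$ are $\langle Y_j,g_k\rangle+c_j$, and their $\lambda^k$-weighted average is $-\xi_k$. A minimizer over the simplex puts weight only on the smallest partial derivatives. Hence

$$
s_j^k\ge0\ \text{ for } j\in J_k,\qquad\text{with equality if }\lambda_j^k>0. \tag{5.2}
$$

Moreover, $\sum_j\lambda_j^ls_j^k=\langle g_l,g_k\rangle+\alpha_l-\|g_k\|^2-\alpha_k$, which rearranges to

$$
w_l-w_k=\tfrac12\|g_l-g_k\|^2+\sum_{j\in J_l}\lambda_j^l\,s_j^k. \tag{5.3}
$$

Apply this with $(k,k+1)$ in place of $(l,k)$. Since $J_{k+1}$ contains the support of $\lambda^k$, (5.2) gives

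$$
w_k-w_{k+1}\ge\tfrac12\|g_{k+1}-g_k\|^2. \tag{5.4}
$$

Thus $w_k$ decreases to some $w\ge0$, the $g_k$ are bounded, and $g_{k+1}-g_k\to0$. Since $\xi_k=-w_k-\frac12\|g_k\|^2$, we also have $\xi_k\le-w$ and $\xi_{k+1}-\xi_k\to0$. Suppose from now on that $w>0$.

*Step 2: the subgradients tend to infinity.* Subtracting (4.1) from $s_{k+1}^{k+1}\ge0$ yields

$$
\langle Y_{k+1},g_{k+1}-g_k\rangle>\Big(\frac1{t_k}-1\Big)c_{k+1}-(1-m)\,\xi_k-(\xi_{k+1}-\xi_k).
$$

For all large $k$, it follows that

$$
\|Y_{k+1}\|\,\|g_{k+1}-g_k\|\ge\Big(\frac1{t_k}-1\Big)c_{k+1}+\frac{(1-m)\,w}{2}. \tag{5.5}
$$

The first term on the right is non-negative, so $\|Y_k\|\to\infty$. Also, $g_{k+1}\ne g_k$ for large $k$, and so $w_{k+1}<w_k$ by (5.4).

*Step 3: such steep cuts cannot sustain a strict decrease.* For each $q\in\operatorname{int}D$ there are $\eta>0$ and $C\in\mathbb R$ such that

$$
c_j-\langle Y_j,\log_pq\rangle\ge\eta\,\|Y_j\|-C\qquad\text{for all }j. \tag{5.6}
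$$

To see this, take an orthonormal basis $b_1,\dots,b_n$ of $T_p\mathcal M$. Since $\log_p(\operatorname{int}D)$ is open, for some $\tau>0$ there are points $z_i^\pm\in D$ with $\log_pz_i^\pm=\log_pq\pm\tau b_i$. Lemma 3.3 at these $2n$ points gives (5.6), with $\eta=\tau/\sqrt n$ and $C=\max_{i,\pm}f(z_i^\pm)-f(p)$.

First take $q=p$ in (5.6). Then $c_{k+1}\ge\frac\eta2\|Y_{k+1}\|$ for large $k$, so dividing (5.5) by $\|Y_{k+1}\|$ shows that $t_k\to1$. As $t_k$ is a power of $\beta$, we have $t_k=1$ for all large $k$.

Next, call a cut *permanent* if it is never removed from the bundle. By (5.2), each permanent cut has zero slack from some iteration on. In the finite-dimensional space $T_p\mathcal M\times\mathbb R$, the permanent cuts lie in the affine hull of finitely many of them. Since $s_j^k$ is an affine function of $(Y_j,c_j)$, all permanent cuts have zero slack simultaneously once $k$ is large.

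Fix $k$ so large that this holds, $t_k=1$, and $w_{k+1}<w_k$. Then $q_{k+1}\in\operatorname{int}D$ and $\log_pq_{k+1}=-g_k$. Taking $q=q_{k+1}$ in (5.6) shows that $s_j^k\to+\infty$ as $j\to\infty$. Hence only finitely many cuts have $s_j^k<0$, and none of them is permanent. A removed cut never returns, so for some $l>k$ the bundle $J_l$ contains none of them. Now (5.3) gives $w_l\ge w_k$, which contradicts $w_l\le w_{k+1}<w_k$. Therefore $w=0$. ∎

The convergence theorem follows from these two lemmas. Its last sentence is [2, Theorem 5.8].

**Theorem 5.3.** *Let Assumption 3.1 hold, and suppose that $f$ has a minimizer. Then every sequence $(p_k)$ generated by Algorithm 1 converges to a point $p^*\in D$. If $p^*\in\operatorname{int}D$, then $p^*$ minimizes $f$.*

*In particular, if (1.1) has a solution in $\operatorname{int}D$ and $(p_k)$ has no accumulation point on the boundary of $D$, then $(p_k)$ converges to a minimizer of $f$.*

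*Proof.* The values $f(p_k)$ decrease to a finite limit $f_\infty$. If $f(z)\le f_\infty$, then $E_k(z)$ is non-increasing by (5.1), and it is bounded below. Consequently,

$$
\operatorname{dist}(p_k,z)\ \text{ converges whenever } f(z)\le f_\infty. \tag{5.7}
$$

Taking for $z$ a minimizer shows that $(p_k)$ is bounded. By the Hopf–Rinow theorem, it has an accumulation point $p^*$. Lower semi-continuity gives $f(p^*)\le f_\infty$, so $p^*\in D$. Now (5.7) with $z=p^*$ shows that $p_k\to p^*$.

Let $p^*\in\operatorname{int}D$. The injectivity radius is locally bounded away from zero. Hence there is $\tau>0$ such that, for large $k$, every geodesic from $p_k$ of length less than $\tau$ is minimal and stays in $\operatorname{int}D$. If such a step $k$ is serious and $t_k<1$, then the step size $t_k/\beta$ was rejected, and therefore

$$
\operatorname{dist}(p_k,p_{k+1})=t_k\|g_k\|\ge\beta\tau.
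$$

Since $(p_k)$ converges, all but finitely many serious steps have $t_k=1$.

Suppose that $f(z)<f(p^*)$ for some $z$. By (5.1), each serious step with $t_k=1$ lowers $E_k(z)$ by at least $2(f(p^*)-f(z))>0$. As $E_k(z)$ is non-increasing and bounded below, there are only finitely many serious steps. Then $p_k=p^*$ for large $k$, and Lemma 5.2 shows that $p^*$ is a minimizer, a contradiction. ∎

## 6 Conclusion

Convergence of the RCBM rests on the Hessian bound (3.1), the Lyapunov inequality (5.1) and the identity (5.3). The proof needs neither a Lipschitz estimate for $f$ nor local boundedness of $\partial f$. It also shows that the serious iterates converge whenever a minimizer exists, so the boundary hypothesis serves only to identify the limit. In view of Remark 4.1, a natural next step is to find a null-step rule that always terminates and admits an equally short analysis.

## Appendix A Hessian Bound

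We use three classical results about a complete Riemannian manifold. Let $\gamma$ be a minimal geodesic of length $s>0$ from $z$ to $x$. In (b) and (c), assume that the sectional curvatures along $\gamma$ lie in $[\omega,\Omega]$, and that $s<\pi/\sqrt\Omega$ if $\Omega>0$.

**(a) Cut locus** ([3, Chapter 13, Proposition 2.2]; [10, Chapter 10]). If $\gamma$ is the only minimal geodesic from $z$ to $x$, and $x$ is not conjugate to $z$ along $\gamma$, then $x$ lies outside the cut locus of $z$. The complement of the cut locus is open, and $\log_z$ maps it diffeomorphically onto an open subset of $T_z\mathcal M$. On this complement, $h_z$ is smooth and $\operatorname{grad}h_z(x)=-\log_xz$.

**(b) Rauch comparison** ([3, Chapter 10, Theorem 2.3]). No point of $\gamma$ is conjugate to $z$ along $\gamma$.

**(c) Hessian comparison** ([11, Chapter I, Theorem 1.1], applied with model spaces of constant curvature). If $x$ lies outside the cut locus of $z$, then all eigenvalues of $\operatorname{Hess}h_z(x)$ lie in $[\zeta_2(s),\zeta_1(s)]$.

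Now let $x,z\in D$ be distinct. By Assumption 3.1, the minimal geodesic between them is unique, lies in $D$, and has length $s\le\delta$. By (b) and (a), $D$ does not meet the cut locus of $z$. This gives the openness of $\log_z(\operatorname{int}D)$, the smoothness of $h_z$ near $D$, and the gradient formula.

The function $\zeta_1$ is non-decreasing, and $\zeta_2$ is non-increasing on $(0,\delta]$. By (c), the eigenvalues of $\operatorname{Hess}h_z(x)$ therefore lie in $[\zeta_2(\delta),\zeta_1(\delta)]\subseteq[1-\varrho,1+\varrho]$. At $x=z$ the Hessian is the identity. Since the Hessian is self-adjoint, (3.1) follows.
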